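# Non-monotone windows of bounded length yield filters of nearly optimal dominated volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter with $N$ entries and $d\ge2$ criteria, each scaled to $[0,1]$, is modified one entry at a time. A window of at most $M$ such exchanges is accepted if its cumulative effect increases the dominated volume. It is proved that, for every compact set of attainable values, a filter that no window improves is within $O(N^{-1/(d-1)}M^{-1/d^2})$ of the largest volume that $N$ entries can dominate. The constant depends on $d$ only. On a fixed nondegenerate frontier, a window length independent of $N$ therefore makes the *missed* volume optimal up to a factor $1+\epsilon$. For $d=3$ the bound improves to $O((NM)^{-1/2})$, an order attained for every $M$ and arbitrarily large $N$. For $d\ge5$, the exponent $1/d^2$ cannot be raised above $3/(d(d-4))$.

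## 1 Introduction

We study how the entries of a filter should be selected when only a fixed number of them can be stored. The underlying problem is
$$\text{minimize } f(x)\quad\text{subject to}\quad \theta_1(x)=\dots=\theta_m(x)=0,\qquad x\in\mathcal X, \tag{1.1}$$
where $\mathcal X$ is compact, all functions are continuous, and each $\theta_i\ge0$ measures the violation of a group of constraints. A filter records values of the $d=m+1$ criteria $\theta_1,\dots,\theta_m,f$, and so approximates their efficient frontier. Filters with two criteria are due to Fletcher and Leyffer (2002), and multidimensional ones to Gould, Leyffer and Toint (2004).

Gould and Toint (2006) proposed to judge a trial point by its contribution to the area dominated by the filter. They also allowed negative contributions, as long as their sum over a window of iterations is large enough. Their analysis is aimed at showing that this freedom does not destroy convergence. It does not say what the freedom gains, or how long the window should be.

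In multicriteria optimization the dominated volume is called the hypervolume. Auger, Bader, Brockhoff and Zitzler (2009) describe its maximizers for two criteria. Bringmann and Friedrich (2014) show that exchanging fewer than $N$ entries at a time need not lead to a maximizer, while Ulrich and Thiele (2012) guarantee about half of the optimal volume. For three criteria, single exchanges can stall even on a planar frontier (Shang et al., 2022). Bringmann, Cabello and Emmerich (2017) prove that selecting the best $N$ points of a finite set is NP-hard for $d\ge3$, and give a $(1-\epsilon)$-approximation scheme for fixed $d$.

These guarantees are too coarse to distinguish good filters from mediocre ones. A uniform grid of $N$ entries already misses a volume of only $O(N^{-1/m})$, so the quality of a filter is decided at that scale. To resolve it with the scheme just mentioned, one must accept a time bound exponential in a power of $N$. The guarantees for greedy methods do not carry over to the missed volume either (Guerreiro, Fonseca and Paquete, 2021, Section 2.4).

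Our purpose is to show that a bounded amount of non-monotonicity resolves this scale, and to estimate the amount required. Let $M_d(\epsilon)$ be the shortest window length that guarantees a volume within $\epsilon N^{-1/m}$ of the optimum, for all $N$ and all compact sets of attainable values in $[0,1]^d$. We prove that $M_d(\epsilon)$ is finite and that, as $\epsilon\to0$ with $d$ fixed,
$$M_d(\epsilon)=O(\epsilon^{-d^2})\ \ (d\ge2),\qquad M_3(\epsilon)=\Theta(\epsilon^{-2}),\qquad M_d(\epsilon)=\Omega(\epsilon^{-d(d-4)/3})\ \ (d\ge5).$$
For finite sets and fixed $d$ and $\epsilon$, this accuracy is reached in polynomial time. We know of no earlier guarantee of this kind for general $d$. The last bound shows that the quadratic exponent is not an artefact of the proof, although the frontier has dimension only $d-1$. Our results concern the selection of entries; they say nothing about the computation of SQP steps or their local rate.

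Several tools are borrowed. The diagonal grid of Section 3.1 goes back to Papadimitriou and Yannakakis (2000), and its border points act as the portals of Arora (1998). Section 3.2 follows the separator analysis of local search by Mustafa and Ray (2010) and Chan and Har-Peled (2012), as adapted to coverage problems by Chaplick, De, Ravsky and Spoerhase (2018) and Inamdar (2019). Section 4.1 uses a point configuration of Bringmann et al. (2017), in the spirit of the lower bounds of Jartoux and Mustafa (2018). The principal new results are Theorems 3.5 and 4.4.

## 2 A Non-monotone Algorithm for Filters of Fixed Size

### 2.1 The dominated volume

We replace each criterion by its distance below an upper bound, scaled to lie in $[0,1]$. Larger values are then better. The attainable vectors of criteria form a set $Y\subseteq[0,1]^d$, which is the only feature of (1.1) that we use.

Vector inequalities are componentwise, and $y\wedge y'$ is the componentwise minimum. We write $\mathbf 1$ for the vector of ones and $e_i$ for a coordinate vector. A point $y$ *dominates* $z$ if $z\le y$. For a set or list $S$ of points, let
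$$D(S)=\bigcup_{y\in S}[0,y],\qquad V(S)=\operatorname{vol}D(S).$$
When $d=2$, this is the dominated area of the bounding rectangle in the $(\theta,f)$-plane, up to scaling.

A *filter with $N$ entries* is a list $F$ of $N$ points of $Y$. It is convenient to tolerate repeated or dominated entries. We denote by $V_N$ the largest volume of such a filter, and set $V_0=0$.

### 2.2 Acceptability of a sequence of exchanges

An *exchange* replaces one entry by a point of $Y$. Its contribution $\alpha$ is the resulting change in $V$, which may be negative. As in Gould and Toint (2006), we test the sum of the contributions made since a reference iteration. Unlike them, we use a constant threshold, and we return to the reference filter when the window is exhausted.

We call $F$ *$(M,\tau)$-stable* if $V(F')\le V(F)+\tau$ for every filter $F'$ obtained from $F$ by at most $M$ exchanges. When $\tau=0$ we say *$M$-stable*. The monotone case is $M=1$.

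### 2.3 The algorithm

For finite $Y$, stable filters are produced as follows.

> **Algorithm 2.1: Non-monotone exchange algorithm**
>
> **Step 0: Initialization.** A reference filter with $N$ entries, an integer $M\ge1$ and a threshold $\tau>0$ are given.
>
> **Step 1: Choose a window.** If every sequence of $M$ exchanges has been tried from the reference filter, return this filter and stop. Otherwise choose an untried sequence, start from the reference filter, and set $j=1$.
>
> **Step 2: Exchange.** Perform the $j$-th exchange and compute its contribution $\alpha_j$.
>
> **Step 3: Test the accumulated volume.** If $\alpha_1+\dots+\alpha_j>\tau$, make the current filter the reference and go to Step 1.
>
> **Step 4: Continue or abandon.** If $j<M$, increase $j$ by one and go to Step 2. Otherwise go to Step 1.

Since $0\le V\le1$, the reference changes at most $1/\tau$ times. At most $(N|Y|)^M$ windows are tried from each reference. The algorithm therefore terminates from every starting filter, and its output is $(M,\tau)$-stable. The analysis below uses stability alone, and so also applies when $Y$ is infinite.

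## 3 Convergence to Nearly Optimal Filters

We assume throughout that

**AS1:** $Y$ is a nonempty compact subset of $[0,1]^d$, where $d=m+1\ge2$.

For one corollary we also need the perturbation function
$$\varphi(u)=\max\{y_d \mid y\in Y,\ (y_1,\dots,y_m)\ge u\},$$
taken to be zero when no such $y$ exists, and the nondegeneracy condition

**AS2:** on a subset of $[0,1]^m$ of positive measure, all partial derivatives of $\varphi$ exist and are negative.

Thus AS2 asks that every criterion have a nonzero price on some part of the frontier.

### 3.1 An arbitrary number of criteria

We first bound what a single entry can be worth. We use the inequality of Loomis and Whitney (1949): a finite union of boxes $E\subset\mathbb R^d$ satisfies $(\operatorname{vol}E)^{d-1}\le\prod_i\operatorname{vol}_{d-1}(\Pi_iE)$, where $\Pi_i$ deletes coordinate $i$.

**Lemma 3.1.** *For integers $N\ge1$ and $0\le k\le N/2$,*
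$$V_N-V_{N-k}\le4kN^{-d/m}. \tag{3.1}$$
*Moreover, every $(1,\tau)$-stable filter $F$ with $N$ entries satisfies*
$$V_N-V(F)\le N^{-1/m}+N\tau. \tag{3.2}$$

**Proof.** Consider a filter with $n$ entries, and let $E_j$ be the region dominated by its $j$-th entry and by no other. An axis-parallel line cannot meet two of these regions, since the lower of the two meeting points would be dominated by both entries. Hence, for each $i$, the sets $\Pi_iE_j$ are disjoint. The Loomis–Whitney and arithmetic–geometric mean inequalities give
$$\sum_j(\operatorname{vol}E_j)^{m/d}\le\frac1d\sum_i\sum_j\operatorname{vol}_m(\Pi_iE_j)\le1.$$
Some entry can thus be deleted at a cost of at most $n^{-d/m}$. It follows that $V_n-V_{n-1}\le n^{-d/m}$, which implies (3.1) because $2^{d/m}\le4$.

Now exchange the cheapest entry of $F$ for any $y\in Y$. Stability gives $\operatorname{vol}([0,y]\setminus D(F))\le N^{-d/m}+\tau$. Summing over the entries $y$ of an optimal filter proves (3.2). □

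The next lemma combines the information provided by several rejected windows.

**Lemma 3.2.** *Let $F$ be $(M,\tau)$-stable with $N$ entries. Let $F_1,\dots,F_g$ be disjoint sublists of $F$, and let $O_i$ be lists of points of $Y$ with $|O_i|\le|F_i|\le M$. Suppose that measurable sets $Z$ and $Z'$ satisfy*
$$Z\subseteq\bigcup_iD(O_i),\qquad Z'\subseteq D((F\setminus F_i)\cup O_i)\quad\text{for every }i.$$
*Then $\operatorname{vol}(Z\setminus D(F))-\operatorname{vol}(D(F)\setminus Z')\le N\tau$.*

**Proof.** Indices with $F_i$ empty may be dropped, which leaves at most $N$. When $F_i$ is replaced by $O_i$, the volume gained exceeds the volume lost by at most $\tau$. The gained regions together cover $Z\setminus D(F)$. The lost regions lie in $D(F)\setminus Z'$. They are disjoint, because a point is lost in the $i$-th replacement only if all entries dominating it belong to $F_i$. Summing over $i$ gives the result. □

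We next break the passage from one filter to another into small moves that hardly interfere. For an integer $K\ge1$, define the rounded region
$$\widehat D(S)=\bigcup_{y\in S}\big[0,\lfloor Ky\rfloor/K\big]\subseteq D(S).$$
If $z\in D(S)$ and $z\ge\mathbf 1/K$, then $z-\mathbf 1/K\in\widehat D(S)$. Consequently
$$\operatorname{vol}(D(S)\setminus\widehat D(S))\le d/K. \tag{3.3}$$

**Lemma 3.3.** *Let $F$ and $O$ be filters, and let $1\le L\le K$ be integers. There is a finite family of moves, each deleting at most $L^m$ entries of $F$ and inserting at most $L^m$ points of $Y$, such that:*

1. *every entry of $F$ is deleted by exactly one move;*
2. *the moves insert at most $|O|+2m3^mK^m/L$ points in total, and these points dominate $\widehat D(O)$;*
3. *whichever subfamily of moves is applied to $F$, the result dominates $\widehat D(F)\cap\widehat D(O)$.*

**Proof.** Let $Q=\{p\in\mathbb Z^d\mid p/K\in D(Y)\}$. Define the *position* of $p\in Q$ to be
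$$(p_1-p_d,\dots,p_m-p_d)\in\{-K,\dots,K\}^m,$$
and the position of $y\in Y$ to be that of $\lfloor Ky\rfloor$. Points of $Q$ with the same position differ by a multiple of $\mathbf 1$. For each position $v$ that occurs in $Q$, we may thus choose $y(v)\in Y$ that dominates $p/K$ for all $p\in Q$ of position $v$. Likewise, among the entries $y$ of $F$ with a given position, we choose a *leader* for which $\lfloor Ky\rfloor$ is largest.

Partition $\mathbb Z^m$ into blocks $\prod_i\{j_iL,\dots,j_iL+L-1\}$. Call $v$ a *border* position if some $v_i$ is congruent to $0$ or $-1$ modulo $L$. At most $m(6K/L)(3K)^{m-1}=2m3^mK^m/L$ border positions occur.

We define one move for each block in which a position occurs. It deletes the leaders positioned in the block. It inserts $y(v)$ for each occurring position $v$ of the block that is a border position or the position of an entry of $O$. Each non-leader is deleted by a move of its own, which inserts nothing. The size bounds and the first two properties follow.

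For the third property, let $z\in\widehat D(F)\cap\widehat D(O)$. Then $Kz\le\lfloor Ka\rfloor\wedge\lfloor Kb\rfloor$ for some leader $a$ and some $b\in O$. If the move of the block of $a$ is not applied, then $a$ still dominates $z$.

Suppose that it is applied. Walk by unit steps from $\lfloor Ka\rfloor$ down to $\lfloor Ka\rfloor\wedge\lfloor Kb\rfloor$, and then up to $\lfloor Kb\rfloor$. Every point of the walk lies in $Q$ and dominates $Kz$. Each step changes each component of the position by at most one. The walk therefore either ends in the block of $a$, or visits a border position of that block before leaving it. In both cases the move inserts a point that dominates $z$. □

A move may insert more points than it deletes, so the moves must be grouped before they can serve as windows.

**Lemma 3.4.** *Let $r_i,t_i\in[0,R]$ be finitely many integers with $\sum r_i=N\ge1$ and $\sum t_i\le(1-\delta)N$, where $0<\delta\le1$. Then the indices can be partitioned into groups, in each of which $\sum t_i\le\sum r_i\le5R/\delta$.*

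**Proof.** Put $\rho=\sum t_i/N$. The numbers $t_i-\rho r_i$ lie in $[-R,R]$ and sum to zero. Order them by taking a nonpositive term when the partial sum is nonnegative, and a positive term otherwise. All partial sums then lie in $[-R,R]$.

Scan this order and close a group as soon as its sum of $r_i$ reaches $2R/\delta$. Attach the remainder to the last closed group. Every group then satisfies $2R/\delta\le\sum r_i\le5R/\delta$ and
$$\sum t_i\le(1-\delta)\sum r_i+2R\le\sum r_i.$$
If no group is ever closed, a single group has the required property. □

These lemmas yield our main result.

**Theorem 3.5.** *Suppose that AS1 holds. There is a constant $\kappa_d$, depending only on $d$, such that every $(M,\tau)$-stable filter $F$ with $N$ entries satisfies*
$$V_N-V(F)\le\kappa_d\,N^{-1/(d-1)}M^{-1/d^2}+N\tau.$$

**Proof.** The claim is immediate if $M\ge N$, so assume $M<N$. Set
$$\epsilon=M^{-1/d^2},\qquad K=\lceil N^{1/m}/\epsilon\rceil,\qquad L=\lceil\epsilon^{-d}\rceil,\qquad\delta=5L^m/M.$$
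Since $\epsilon^{-m^2}\le M<N$, we have $L\le K$ and $\epsilon N\ge1$. Furthermore,
$$\delta\le5\cdot2^m\epsilon\qquad\text{and}\qquad 2m3^mK^m/L\le2m6^m\epsilon N.$$
Hence
$$k\stackrel{\rm def}{=}\lceil\delta N+2m3^mK^m/L\rceil\le\kappa\epsilon N,\qquad\text{where }\kappa=5\cdot2^m+2m6^m+1.$$
If $\kappa\epsilon>1/2$, the result follows from (3.2) for any $\kappa_d\ge2\kappa$.

Otherwise $k\le N/2$ and $\delta\le1/2$. Let $O$ be an optimal filter with $N-k$ entries. The moves of Lemma 3.3 delete $N$ entries and insert at most $(1-\delta)N$ points. Lemma 3.4, with $R=L^m$, gathers them into groups that delete at most $M$ entries and insert no more than they delete.

Apply Lemma 3.2 to these groups, with $Z=\widehat D(O)$ and $Z'=\widehat D(F)\cap\widehat D(O)$. Using (3.3) twice, we obtain
$$N\tau\ge\operatorname{vol}(Z\setminus D(F))-\operatorname{vol}(D(F)\setminus Z)-\frac dK\ge V_{N-k}-V(F)-\frac{2d}K.$$
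Together with (3.1), this gives $V_N-V(F)\le(4\kappa+2d)\epsilon N^{-1/m}+N\tau$. □

The points $y(v)$ constructed in Lemma 3.3 dominate $\widehat D(Y)$, and there are at most $(2K+1)^m$ of them. Thus $V(Y)-V_N=O(N^{-1/m})$. Under AS2 this order is exact, and Theorem 3.5 becomes a relative bound on the missed volume.

**Corollary 3.6.** *Suppose that AS1 holds.*

1. *Let $Y$ be finite, and fix $d$ and $\epsilon>0$. With $M=\lceil(2\kappa_d/\epsilon)^{d^2}\rceil$ and $\tau=\epsilon/(2N^2)$, Algorithm 2.1 returns a filter with $V(F)\ge V_N-\epsilon N^{-1/m}$, in a number of operations polynomial in $N$ and $|Y|$.*
2. *If AS2 holds, there is a constant $\kappa_Y$ such that, for all $N$ and $M$, every $M$-stable filter $F$ with $N$ entries satisfies*
$$V(Y)-V(F)\le\big(1+\kappa_YM^{-1/d^2}\big)\big(V(Y)-V_N\big).$$

**Proof.** For fixed $d$, a volume can be computed in polynomial time on the grid defined by the coordinates of the entries. The first claim then follows from Theorem 3.5 and the counts of Section 2.3.

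For the second, AS2 provides $\beta>0$ and a set $U$ of measure $\mu\in(0,2\beta^m]$ such that
$$\varphi(u+\eta e_i)\le\varphi(u)-\beta\eta\qquad\text{for all }u\in U,\ 1\le i\le m,\ 0<\eta\le\beta.$$
Take $\eta=(\mu/2N)^{1/m}$ and any filter with $N$ entries. The points $u$ for which some entry $y$ satisfies $u_i\le y_i<u_i+\eta$ for all $i\le m$ have measure at most $N\eta^m=\mu/2$. Above every other $u\in U$, the region dominated by the filter has height at most $\varphi(u)-\beta\eta$. Hence $V(Y)-V_N\ge\beta\eta\mu/2$, which is a positive multiple of $N^{-1/m}$. The claim now follows from Theorem 3.5. □

In particular, under AS2 the ratio of the missed volume to its minimum tends to one whenever $M\to\infty$ with $N$, however slowly.

### 3.2 Three criteria

When $d=3$, planarity allows us to avoid rounding altogether. The embedding in the next proof is a standard one (see Bayer, Peeva and Sturmfels, 1998).

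**Lemma 3.7.** *On any finite list of points of $\mathbb R^3$ there is a planar graph in which, for every $z$, the points dominating $z$ induce a connected or empty subgraph.*

**Proof.** Replace each coordinate by its rank in the list, breaking ties arbitrarily. Each set in question then has the form $\{y\mid y\ge t\}$ with $t\in\mathbb Z^3$. Map $y$ to $(4^{-y_1},4^{-y_2},4^{-y_3})$. We have $y\ge t$ if and only if $\sum_i4^{t_i}4^{-y_i}\le3$, so these sets are cut out by half-spaces.

Consider the convex hull of the images of the maximal points. Taking $t=y$ shows that each such image is a vertex. The graph of this polytope is planar. Its vertices in a half-space induce a connected subgraph, because each is joined by a descending path to the face that minimizes the defining linear function. Finally, attach each non-maximal point as a leaf to a maximal point that dominates it. □

We also use the theorem of Lipton and Tarjan (1979). From a planar graph with $\nu$ vertices one can remove at most $2\sqrt{2\nu}$ vertices so that the rest splits into two non-adjacent parts, each with at most $2\nu/3$ vertices. List the removed vertices first, followed by the two parts, each ordered recursively. The edges crossing any cut of this list are then covered by at most $2\sqrt{2\nu}\sum_{i\ge0}(2/3)^{i/2}\le16\sqrt\nu$ vertices.

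**Theorem 3.8.** *Suppose that AS1 holds with $d=3$. There are absolute constants $\kappa$ and $\kappa'$ such that every $(M,\tau)$-stable filter $F$ with $N$ entries satisfies*
$$V(F)\ge V_n-N\tau\qquad\text{for all integers }0\le n\le(1-\kappa/\sqrt M)N, \tag{3.4}$$
*and*
$$V_N-V(F)\le\kappa'(NM)^{-1/2}+N\tau. \tag{3.5}$$

**Proof.** We may assume $M<N$. Let $O$ be an optimal filter with $n$ entries, and form the graph of Lemma 3.7 on the concatenation of $F$ and $O$. A *piece* is a set of vertices in which some entries of $F$ are marked *free*, and which contains all neighbours of its free entries. Let $r$ count its free vertices and $t$ its other vertices, and put $\nu=r+t$. We begin with the whole graph, all entries of $F$ being free.

To split a piece, order it as above. Some interval of this order contains half of the free vertices and half of the others, up to rounding. To see this, ignore at most one vertex of each kind so that both counts are even, and slide an interval of half the total length from one end to the other. A set $X$ of at most $32\sqrt\nu$ vertices covers the edges between the interval and its complement. Add $X$ to both sides and unmark its members. We obtain two pieces, each satisfying
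$$r'\le\lceil r/2\rceil,\qquad \nu'\le\nu/2+33\sqrt\nu,\qquad r'-t'\ge(r-t)/2-65\sqrt\nu.$$

Perform $j$ rounds of splitting, where $M/2<N/2^j\le M$. Since $\sqrt{\nu'}\le\sqrt{\nu/2}+24$, every piece has $\sqrt\nu\le\sqrt{2N/2^i}+82$ after $i$ rounds. The final pieces therefore have $r\le M$ and
$$r-t\ge\frac{N-n}{2^j}-65\sum_{l\ge1}2^{1-l}\big(2^{l/2}\sqrt{2M}+82\big)\ge\frac\kappa2\sqrt M-65\big(5\sqrt{2M}+164\big).$$
This is nonnegative when $\kappa$ is large enough.

Let $F_i$ and $O_i$ be the free entries and the entries of $O$ in the $i$-th final piece. The $F_i$ are disjoint, the $O_i$ cover $O$, and $|O_i|\le|F_i|\le M$. By Lemma 3.7, any $z\in D(F)\cap D(O)$ is dominated by adjacent vertices $a\in F$ and $b\in O$. If $a\in F_i$, then $b\in O_i$. Lemma 3.2 thus applies with $Z=D(O)$ and $Z'=D(F)\cap D(O)$, and gives (3.4).

Finally, put $k=\lceil\kappa N/\sqrt M\rceil\le(\kappa+1)N/\sqrt M$. Then (3.5) follows from (3.4) and (3.1) if $k\le N/2$, and from (3.2) otherwise. □

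## 4 Lower Bounds on the Window Length

We now construct stable filters that are far from optimal. Both constructions use the *frame*
$$P_k=\Big\{p\in\mathbb Z_{>0}^d\ \Big|\ \sum_ip_i=k\Big\},$$
and are scaled by $1/k$ at the end to fit in $[0,1]^d$. Up to a null set, $P_k$ dominates exactly the unit cubes $[c-\mathbf 1,c]$, $c\in\mathbb Z^d_{>0}$, with $\sum c_i\le k$. In this section, $\gtrsim$ hides a positive factor that depends on $d$ only.

### 4.1 A lattice example

Our first example shows that (3.5) is sharp.

**Theorem 4.1.** *Let $d\ge3$ and $M\ge1$. For arbitrarily large $N$, there are a finite set $Y\subset[0,1]^d$ and an $M$-stable filter $F$ with $N$ entries such that $V_N-V(F)\gtrsim(NM)^{-1/(d-1)}$.*

**Proof.** Let $p\in\mathbb Z^d_{>0}$ have coordinate sum $k-d+2$, and let $0<s<1$. Outside $D(P_k)$, the point $p+s\mathbf 1$ dominates parts of the cubes with top corners $p+\mathbf 1$ and $p+\mathbf 1-e_i$. These parts have total volume $g(s)=s^d+ds^{d-1}$. Two such regions, for $p\ne p'$ and $s\le s'$, overlap only if $p'-p=e_j-e_i$ for some $i,j$. The overlap then has volume $w=s's^{d-1}$.

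Fix $s=1/(4d)$, and choose $s'\in(s,2s]$ with $g(s')-g(s)=s^dM^{-1/m}$. Note that $s^d\le w\le g(s)\le1/2$. Put $\delta_i=e_{i+1}-e_i$, with indices modulo $d$. For a large integer $n$, let $k=2d^2n+d-2$ and
$$a(x)=2dn\mathbf 1+\sum_{i=1}^mx_i(\delta_i-\delta_d),\qquad b(x)=a(x)+\delta_d.$$
Define
$$A=\{a(x)+s\mathbf 1\mid x\in\{0,\dots,n\}^m\},\qquad B=\{b(x)+s'\mathbf 1\mid x\in\{1,\dots,n\}^m\}.$$
We take $Y=P_k\cup A\cup B$ and $F=P_k\cup A$.

Modulo $d$, the quantity $\sum_i ip_i$ is constant on the $a(x)$ and larger by one on the $b(x)$. The vectors $\delta_i-\delta_d$, $i\le m$, are linearly independent. Hence the only overlaps are those of the point of $B$ with index $x$ and the points of $A$ with indices $x,x-e_1,\dots,x-e_m$.

For $B'\subseteq B$, let $\Gamma(B')$ be the set of points of $A$ that overlap it. For any fixed $i$, each line in direction $e_i$ that meets the index set of $B'$ supplies an additional index of $\Gamma(B')$. The Loomis–Whitney inequality in $\mathbb Z^m$ therefore gives
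$$|\Gamma(B')|-|B'|\ge|B'|^{1-1/m}. \tag{4.1}$$

Suppose that at most $M$ exchanges remove $j$ frame points and a set $A'\subseteq A$, and insert $B'\subseteq B$. Then $|B'|\le\min(M,j+|A'|)$. Because $d\ge3$, each frame point $c$ is the only point of $Y$ that dominates any part of the open cube between $c-(1-2s)\mathbf 1$ and $c$. This cube has volume at least $1/2\ge g(s)$. The change in $V$ is thus at most
$$-g(s)(j+|A'|)+g(s')|B'|-w|\Gamma(B')\setminus A'|\le s^dM^{-1/m}|B'|-w\big(|\Gamma(B')|-|B'|\big).$$
By (4.1) this is nonpositive, so $F$ is $M$-stable.

Now replace the points of $A$ with indices in $\{1,\dots,n\}^m$ by $B$. This gains $s^dM^{-1/m}n^m-wmn^{m-1}$. For large $n$, the gain after scaling is $\gtrsim M^{-1/m}/n$. Since $N\ge n^m$, the result follows. □

### 4.2 An expanding example

The lattice example only forces windows of length $\epsilon^{-(d-1)}$. To do better, we make the overlaps between points form an expander. The difficulty is to keep these overlaps large. We achieve this by making each of them long in only two directions of the graph's representation.

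For a set $W$ of vertices, $\partial W$ denotes the set of edges with exactly one end in $W$.

**Lemma 4.2.** *Let $d\ge5$, let $q\ge1$ be an integer, and put $R=q^{d-4}$. There is a simple bipartite graph, with degrees between one and three, whose sides $A$ and $B$ are subsets of $[0,1]^m$ with $|A|=|B|\ge R$. Each edge $e=\{y,y'\}$ has a corner $z_e\in[0,1]^m$, and:*

1. *$|\partial W|\ge\zeta|W|$ whenever $|W|\le R/2$;*
2. *the vertices dominating $z_e$ are exactly $y$ and $y'$;*
3. *$\operatorname{vol}_m[z_e,y\wedge y']\ge\omega/8$ and $\operatorname{vol}_m[z_e,y]\le8\omega/3$.*

*Here $\omega=\kappa_\omega q^{-(d-3)}$, and $\zeta,\kappa_\omega\in(0,1]$ depend only on $d$.*

**Proof.** Let $\ell=d-4$ and $U=\{1,\dots,q\}^\ell$. We use two classical facts.

First, expanders of bounded degree exist (see Hoory, Linial and Wigderson, 2006). That is, every set of size $R$ has an absolutely bounded number of permutations $\pi$ such that $\sum_\pi|\pi(X)\triangle X|\ge\zeta_0|X|$ whenever $|X|\le R/2$, where $\zeta_0>0$ is absolute.

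Second, every permutation of a finite product $U_1\times U_2$ is a composition of three permutations, of which the middle one preserves the second component and the outer ones preserve the first. This is the Slepian–Duguid theorem (see Beneš, 1965). By induction, every permutation of $U$ is a composition of $2\ell-1$ permutations that each alter a single coordinate.

We factor the expanding permutations in this way. Since $|\sigma\sigma'(X)\triangle X|\le|\sigma(X)\triangle X|+|\sigma'(X)\triangle X|$, the factors $\sigma_1,\dots,\sigma_T$ satisfy
$$\sum_{t=1}^T|\sigma_t(X)\triangle X|\ge\zeta_0|X|\qquad\text{for }|X|\le R/2. \tag{4.2}$$
The factor $\sigma_t$ alters only one coordinate, $i(t)$. After adding identities if necessary, $T$ depends only on $d$.

*The vertices.* Index the $m=\ell+3$ coordinates by $0,1,\dots,\ell,a,b$. For $j=1,\dots,2T$ and $t=\lceil j/2\rceil$, create a *lower* and an *upper station*, with centres
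$$j(e_a-e_b)\qquad\text{and}\qquad j(e_a-e_b)+e_0-e_{i(t)}.$$
Each station has one vertex for each label $u\in U$. Put $u'=\sigma_t(u)$ at upper station $2t$, and $u'=u$ at the other stations. With $u_0=-\sum_{i\ge1}u_i$, $u_0'=-\sum_{i\ge1}u_i'$ and $\eta=1/(10\ell q)$, the vertex is placed at
$$\text{centre}+\eta\,(u_0,u_1,\dots,u_\ell,\ u_0',u'_{i(t)}).$$
Every offset is at most $1/10$ in absolute value.

*The edges.* A *horizontal link* joins lower stations $j$ and $j+1$, or upper stations $2t-1$ and $2t$. A *vertical link* joins the two stations numbered $j$. Linked centres $c$ and $c'$ differ in two coordinates, which we call *long*. We call the other $\ell+1$ coordinates *thin*.

On the thin coordinates, the offset of a vertex is $\eta(u_0,u)$ for a horizontal link, and a rearrangement of $\eta(u_0',u')$ for a vertical link. In either case it sums to zero and determines the vertex within its station. We join two vertices of linked stations when their thin coordinates agree. Each link is then a perfect matching, and the degrees lie between one and three. Colouring the stations by the parity of $j$, reversed for upper stations, gives a bipartition with equal sides.

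*The corners.* Let $z_e$ equal $y-\eta/2$ on the thin coordinates and $(c\wedge c')-1/2$ on the long ones. A vertex that dominates $z_e$ has its centre $c''$ above $c\wedge c'$, by integrality. Every centre sums to zero on $\{a,b\}$ and on $\{0,\dots,\ell\}$ separately, and this forces $c''\in\{c,c'\}$. The thin offsets of the vertex are multiples of $\eta$, so they are at least those of $y$. Both sum to zero, and hence they are equal. This proves the second property.

The boxes in the third property have $\ell+1$ sides of length $\eta/2$, and two sides of length between $0.4$ and $1.6$. The bounds therefore hold with $\omega=(\eta/2)^{\ell+1}$. A translation and a contraction that depend only on $d$ bring all vertices and corners into $[0,1]^m$.

*Expansion.* Let $|W|\le R/2$, and let $X$ be the set of labels of $W$ at lower station 1. The links other than the vertical ones numbered $2t$ match equal labels and connect all stations. The label set of $W$ at any station thus differs from $X$ in at most $|\partial W|$ elements. The remaining links then give $|\sigma_t(X)\triangle X|\le3|\partial W|$. By (4.2),
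$$|W|\le4T(|X|+|\partial W|)\le4T(3T/\zeta_0+1)|\partial W|. \qquad □$$

We use the last criterion to turn the dominated volume into a cut function of this graph, up to a small error. It is convenient to charge a price $\lambda$ for each entry instead of fixing their number.

**Lemma 4.3.** *Let $d$, $q$ and $R$ be as in Lemma 4.2. There are a finite set $Y_0\subset[0,1]^d$, subsets $S$ and $S'$ of equal size, and a price $\lambda=\kappa_\lambda q^{-(d-3)}$, with $\kappa_\lambda\in(0,d^{-d}]$ depending only on $d$, such that:*

1. *$S$ maximizes $\Phi(\cdot)=V(\cdot)-\lambda|\cdot|$ among the subsets of $Y_0$ that differ from it in at most $R/2$ points;*
2. *$V(S')-V(S)\gtrsim\lambda R$.*

**Proof.** Take the graph of Lemma 4.2, and define
$$\Omega=\bigcup_e[z_e,\mathbf 1],\qquad G_y=[0,y]\cap\Omega=\bigcup_{e\ni y}[z_e,y].$$
Two sets $G_y$ and $G_{y'}$ meet only if $e=\{y,y'\}$ is an edge, in which case their intersection has volume $\omega_e\ge\omega/8$. No three of them meet. Hence
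$$\omega/8\le\sum_{e\ni y}\omega_e\le\operatorname{vol}_mG_y\le8\omega. \tag{4.3}$$
Put $\beta=\zeta/256$, and choose $\gamma\in(0,d^{-d}]$ with $64m^3\gamma\le\beta/4$. Set $\lambda=\gamma\omega$. Let $\lambda_y=\lambda$ for $y\in A$, and $\lambda_y=(1+\beta)\lambda$ for $y\in B$.

*Heights.* We lift each vertex $y$ to the point $(y,h_y)\in\mathbb R^d$, where
$$h_y=\frac{\lambda_y+\frac12\sum_{e\ni y}w_e}{\operatorname{vol}_mG_y},\qquad w_e=\omega_e\min(h_y,h_{y'})\quad\text{for }e=\{y,y'\}.$$
By (4.3), these equations define a $\frac12$-contraction on nonnegative vectors in the maximum norm, so they have a solution. It satisfies $\lambda_y\le h_y\operatorname{vol}_mG_y\le2\lambda_y$. Therefore
$$\gamma/8\le h_y\le32\gamma\le1/2\qquad\text{and}\qquad w_e\ge\lambda/64.$$
Inside $\Omega\times[0,1]$, a set $C$ of lifted vertices dominates the volume
$$\sum_{y\in C}h_y\operatorname{vol}_mG_y-\sum_{e\subseteq C}w_e=\sum_{y\in C}\lambda_y+\frac12\sum_{e\in\partial C}w_e. \tag{4.4}$$

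*Blockers.* Given a vertex $y$, choose one coordinate for each edge $e\ni y$, and cap that coordinate of $y$ at its value in $z_e$. This yields at most $m^3$ points $x$. Their boxes $[0,x]$ cover $[0,y]\setminus\Omega$ and meet $\Omega$ in a null set. We call the points $(x,1)$ *blockers*, and let $Y_0$ consist of all blockers and lifted vertices.

For a set $X$ of blockers, $V(X\cup C)$ is the sum of $V(X)$, the quantity (4.4), and an error $E(X,C)$. The error is the volume of the part of $D(C)\setminus D(X)$ that lies outside $\Omega\times[0,1]$.

For each $C$, let $X_C$ maximize $\Phi(X\cup C)$ over sets $X$ of blockers. Adding a blocker to $X_C\cup C$ gains at most $\lambda$, and no vertex reaches above height $1/2$. The part of any blocker's base $[0,x]$ not covered by the bases of $X_C$ therefore has $m$-dimensional volume at most $2\lambda$. It follows that inserting or deleting one vertex, in any set of vertices, changes $E(X_C,\cdot)$ by at most
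$$32\gamma\cdot m^3\cdot2\lambda\le\beta\lambda/4. \tag{4.5}$$

*Conclusion.* Take $S=X_A\cup A$ and $S'=X_A\cup B$. Let $C=A\triangle W$ with $|W|\le R/2$. Every edge belongs to $\partial A$, so $\partial C$ is the complement of $\partial W$. By (4.4), (4.5) and expansion, any set $X$ of blockers satisfies
$$\Phi(X\cup C)\le\Phi(X_C\cup C)\le\Phi(X_C\cup A)+\Big(\beta+\frac\beta4-\frac\zeta{128}\Big)\lambda|W|\le\Phi(S).$$
This proves the first claim. Since $\partial B=\partial A$, the same two relations give
$$V(S')-V(S)\ge\beta\lambda|B|-2|B|\beta\lambda/4\ge\beta\lambda R/2. \qquad □$$

It remains to spread many independent copies of this example over a frontier.

**Theorem 4.4.** *Let $d\ge5$ and $M\ge1$. For arbitrarily large $N$, there are a finite set $Y\subset[0,1]^d$ and an $M$-stable filter $F$ with $N$ entries such that*
$$V_N-V(F)\gtrsim N^{-1/(d-1)}M^{-3/(d(d-4))}.$$

**Proof.** Apply Lemma 4.3 with $q=\lceil(4M)^{1/(d-4)}\rceil$, so that $R/2\ge2M$. Let $n=\lfloor\lambda^{-1/d}\rfloor\ge d$, and define the padding set $Y_1=P_n/n$. It has $\gtrsim n^m$ points. Each of them is alone in dominating a volume $n^{-d}\ge\lambda$, so $Y_1$ maximizes $\Phi$ among its own subsets.

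Let $k$ be large. For each $c\in P_{k+1}$, place a copy of $Y_0$ or $Y_1$ by the map $y\mapsto c-\mathbf 1+y/2$. Use each of the two sets for half of the $c$, up to rounding. Let $Y$ consist of $P_k$ and all these copies. Let $F$ consist of $P_k$, the copies of $Y_1$, and the copies of $S$.

Outside $D(P_k)$, the copy indexed by $c$ dominates only points of its own cube $[c-\mathbf 1,c]$, and its volumes are multiplied by $2^{-d}$. Each $p\in P_k$ is the only point of $Y$ that dominates any part of the open cube between $p-\mathbf 1/2$ and $p$.

Consider $\Psi(\cdot)=V(\cdot)-2^{-d}\lambda|\cdot|$, and let the set $F'$ arise from $F$ by at most $M$ exchanges. Restoring the missing frame points does not decrease $\Psi(F')$. Once the frame is complete, $\Psi$ is a constant plus $2^{-d}$ times the sum of the values of $\Phi$ on the copies. Each copy has changed in at most $2M$ points, so none of these values has increased. Hence $\Psi(F')\le\Psi(F)$. As $|F'|\le|F|$, we conclude that $V(F')\le V(F)$, and $F$ is $M$-stable.

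Replacing every copy of $S$ by a copy of $S'$ preserves the number of entries. After scaling by $1/k$, it gains a volume $\gtrsim k^m\lambda R/k^d=\lambda R/k$. The padding ensures that $N\gtrsim(kn)^m$, so that $1/k\gtrsim nN^{-1/m}$. Therefore
$$N^{1/m}(V_N-V(F))\gtrsim\lambda Rn\gtrsim q^{-(d-3)}\,q^{d-4}\,q^{(d-3)/d}=q^{-3/d}\gtrsim M^{-3/(d(d-4))}. \qquad □$$

## 5 Conclusion and Perspectives

We have measured what is gained by testing the dominated volume over a window instead of at each step. Single exchanges bring a filter within $N^{-1/(d-1)}$ of the optimal volume, and for $d\ge3$ they can stall at that order. A window of length $O(\epsilon^{-d^2})$ reduces this bound by the factor $\epsilon$, whatever the number of entries, the starting filter and the attainable set in $[0,1]^d$. The required length is of exact order $\epsilon^{-2}$ for three criteria, and its exponent grows quadratically with $d$.

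Several questions are not settled here. We have not determined the exact exponent for $d\ge4$; our two bounds on it differ by a factor that tends to three. The sets constructed in Section 4 depend on $N$ and $M$, so shorter windows may suffice on a fixed smooth frontier. Finally, Algorithm 2.1 enumerates its windows and is not meant for practical use. The proof of Theorem 3.5 needs only windows assembled from blocks of neighbouring entries and single deletions, which suggests where a practical method might look for them.
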